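# A Short Proof of the Equivalence between Conditional Geometric Score Optimization and ν-Support Vector Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gotoh and Takeda proved that their conditional geometric score model yields the same discriminant hyperplane as ν-support vector classification whenever its optimal value is negative. We prove this theorem by completing a square, without any dual problem, optimality condition or convex relaxation. The argument shows that the two optimal solution sets differ by an explicit positive factor. It allows arbitrary positive weights on the data, and its one inequality also settles the cases of zero and positive optimal value.

**MSC:** 68T10, 90C26, 90C90
**Keywords:** linear classification, conditional value-at-risk, ν-support vector classification, positive homogeneity

## 1 Introduction

Many methods of two-class classification choose a hyperplane by solving an optimization problem. From training data

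$$(x^i,y^i)\in\mathbb R^n\times\{\pm1\},\qquad i\in I:=\{1,\dots,\ell\},$$

they compute a pair $(w,b)$ with $w\ne0$, and label a new point according to its side of

$$H(w,b):=\{x\in\mathbb R^n\mid\langle w,x\rangle+b=0\}.$$

Multiplying $(w,b)$ by a positive number changes neither the hyperplane nor the labels.

The conditional geometric score (CGS) model of Gotoh & Takeda [4] minimizes the conditional value-at-risk [8] of the losses $-y^i(\langle w,x^i\rangle+b)/\|w\|$. For equal weights, it is the extended ν-SVM of Pérez-Cruz et al. [7]. Although the model is nonconvex, the main theorem of [4], Theorem 4.3, states that it gives the same hyperplane as the convex ν-support vector classification (ν-SVC) [9] if its optimal value is negative.

The proof in [4] relaxes the unit sphere to the unit ball and shows that the relaxation is exact. It then forms a Lagrangian dual, eliminates a multiplier, invokes strong duality, and compares the result with the dual of the ν-SVC. A second route passes through the reduced convex hulls of the two classes [2, 3, 10]. It dualizes both models and connects them by minimum norm duality; see [10, Theorem 2.2 and Section 3.1]. A third compares the optimality conditions of the ν-SVC with those of a ball-constrained problem [6, Section 3.2], after which the ball must still be related to the sphere.

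In this note, these steps are replaced by one identity, (5) below. Its features are that

i) it uses only the linearity of the CGS objective and the fact that the constraints shared by the two models define a convex cone,

ii) its equality case gives both directions of the equivalence at once, together with the solvability of the ν-SVC, its optimal value and the length of its normal vector.

Rescaling is not a new idea here. It appears in [4, Propositions 2.3 and 3.1], and positive homogeneity is used to relate formulations of risk-based classifiers in [5, 11, 12]. (We credit these three works from memory and have not compared their proofs with ours line by line.) Exchanging a normalization for a quadratic term is also the idea behind Auchmuty's variational principles for eigenvalues [1]. The redundancy of the sign constraint in the ν-SVC is due to Crisp & Burges [3], and we check that constraint by essentially the inequality in [6, Section 3.1]. Our contribution is the reduction of the equivalence to (5).

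Section 2 states the two problems and proves that the CGS problem has a solution. Section 3 proves the equivalence, and Section 4 comments on its scope. No result from the references is used in the proofs.

## 2 The Two Optimization Problems

We write both problems over a common cone in Section 2.1 and treat solvability in Section 2.2.

### 2.1 Formulations

Fix weights $p_i>0$ with $\sum_{i\in I}p_i=1$ and a confidence level $\beta\in(0,1)$, and put $\nu:=1-\beta$. Collect the variables as $u=(w,b,\alpha,z)\in\mathbb R^n\times\mathbb R\times\mathbb R\times\mathbb R^\ell$, and define

$$K:=\{u\mid z_i\ge0,\ \ z_i+y^i(\langle w,x^i\rangle+b)+\alpha\ge0,\ \ i\in I\},$$

$$L(u):=\nu\alpha+\sum_{i\in I}p_iz_i.$$

The function $L$ is linear, and $K$ is closed under addition and under multiplication by nonnegative numbers. The CGS problem is

$$\left|\ \text{minimize}\quad L(u)\qquad\text{subject to}\quad u\in K,\ \ \|w\|=1,\right.\tag{1}$$

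and the ν-SVC is

$$\left|\ \text{minimize}\quad J(u):=\tfrac12\|w\|^2+L(u)\qquad\text{subject to}\quad u\in K,\ \ \alpha\le0.\right.\tag{2}$$

Problem (1) is Problem (10) of [4] with the objective multiplied by $\nu>0$, which preserves the optimal solutions and the sign of the optimal value. For $p_i=1/\ell$ and $\rho=-\alpha$, Problem (2) is Problem (27) of [4].

### 2.2 Existence of an Optimal Solution

Let $I^\pm:=\{i\in I\mid y^i=\pm1\}$ and $P_\pm:=\sum_{i\in I^\pm}p_i$. We work throughout under Assumption 2.1 of [4], which takes the following form in our notation.

**Assumption 2.1** $\ \nu\le2\min\{P_+,P_-\}$.

**Lemma 2.2** *The minimum in Problem (1) is attained.*

*Proof.* Replace $(b,\alpha)$ by the variables $s_\pm:=\alpha\pm b$, and give each $z_i$ its least feasible value. The objective becomes $G_+(w,s_+)+G_-(w,s_-)$, where

$$G_\pm(w,s):=\frac\nu2\,s+\sum_{i\in I^\pm}p_i\max\{0,\,-y^i\langle w,x^i\rangle-s\}.\tag{3}$$

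Choose $R$ so that $|\langle w,x^i\rangle|\le R$ for all $i$ and all unit vectors $w$. As a function of $s$, $G_\pm$ has slope $\nu/2>0$ on $[R,\infty)$ and slope $\nu/2-P_\pm\le0$ on $(-\infty,-R]$. Hence moving $s_\pm$ to the nearest point of $[-R,R]$ does not increase the objective. It remains to minimize a continuous function over the nonempty compact set $\{\|w\|=1\}\times[-R,R]^2$. □

The assumption excludes only cases in which neither problem has a solution. Indeed, if $\nu>2P_+$, fix a unit vector $w$, put $s_-=0$ and let $s_+\to-\infty$. Then $\alpha=s_+/2<0$, and both objectives tend to $-\infty$. The case $\nu>2P_-$ is symmetric.

## 3 Relation between the Two Problems

Let $m$ denote the optimal value of (1). We first extend the bound $L\ge m$ from the feasible set of (1) to the whole cone, and then distinguish two cases by the sign of $m$.

**Lemma 3.1** *Every $u\in K$ satisfies*

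$$L(u)\ge m\|w\|.\tag{4}$$

*Proof.* If $w\ne0$, then $u/\|w\|$ is feasible for (1), which gives (4). If $w=0$, take an optimal solution $v$ of (1). Then $v+u$ is feasible for (1), so $m+L(u)\ge m$. □

The first consequence is Theorem 4.1 of [4], extended to include $m=0$.

**Theorem 3.2** *If $m\ge0$, the optimal value of (2) is $0$, and every optimal solution of (2) has $w=0$.*

*Proof.* By (4), $J(u)\ge\frac12\|w\|^2$ on $K$, while $u=0$ is feasible and $J(0)=0$. □

The second is the main theorem, Theorem 4.3 of [4].

**Theorem 3.3** *Suppose that $m<0$, and put $r:=-m$. Then $u$ is optimal for the ν-SVC (2) if and only if $u/r$ is optimal for the CGS problem (1). In particular, both problems have optimal solutions, and they yield exactly the same discriminant hyperplanes and decision functions.*

*Proof.* For every $u\in K$,

$$J(u)+\tfrac12r^2=\tfrac12\bigl(\|w\|-r\bigr)^2+\bigl(L(u)+r\|w\|\bigr).\tag{5}$$

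Both terms on the right are nonnegative, the second by (4). Thus $J(u)\ge-r^2/2$, with equality exactly when $\|w\|=r$ and $L(u)=-r^2$, that is, exactly when $u/r$ is optimal for (1). Such points exist by Lemma 2.2. All of them are feasible for (2), because $z\ge0$ gives $\nu\alpha\le L(u)=-r^2<0$. They are therefore precisely the optimal solutions of (2). □

## 4 Concluding Remarks

We have obtained the equivalence of the two models from inequality (4) and identity (5). The proof also shows that, for $m<0$, the ν-SVC has optimal value $-m^2/2$ and its optimal normal vector has length $|m|$. Together with Theorem 3.2, this shows that the ν-SVC produces a hyperplane if and only if $m<0$.

Theorem 3.3 is stated for solution sets because the hyperplane need not be unique. On the real line, label the points $1,3$ by $+1$ and the points $-1,-3$ by $-1$, and take $p_i=1/4$ and $\nu=1/2$. By (3), the minimum $m=-1/2$ is attained at $w=1$ for all $s_\pm\in[-3,-1]$, so every $b\in[-1,1]$ is optimal. Since the theorem matches whole vectors $(w,b,\alpha,z)$, no separate argument is needed to recover these intercepts, as it would be after comparing dual solutions.

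Finally, no step uses that $\|\cdot\|$ is Euclidean or that the weights are equal. Both theorems hold for any norm on $\mathbb R^n$, provided the same norm is used in (1) and (2). They also cover the class-balanced ν-SVC in the experiments of [4].
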